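# On the Privacy Cost of Non-contiguous Tiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comi, DasGupta, Schapira and Srinivasan showed that a two-party function on $k$-bit inputs whose monochromatic regions are contiguous rectangles can be computed with average-case privacy approximation ratio at most $4$ under the uniform distribution. Their bound becomes $4\delta$ if each region is a union of $\delta$ such rectangles. We study functions in which each region is the product of one interval of rows with a union of at most $\delta$ intervals of columns. For uniform inputs and arbitrary deterministic protocols, we prove that the largest ratio such a function can require is $\Theta(\min\{\delta,k\})$. When $\delta=o(k)$ it is at least $(2-o(1))\delta$, so in this range neither of the above bounds can be improved by a factor greater than two. If the regions are arbitrary combinatorial rectangles, then for infinitely many $k$ the ratio can be $2^{k-o(k)}$ even with an output of only $k^{1/2+o(1)}$ bits. We also determine the largest worst-case ratio for contiguous rectangles to within a factor of two.

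## 1. Introduction

Suppose that Alice holds a private $k$-bit input $x$ and Bob holds a private $k$-bit input $y$. They talk over a public channel until the transcript determines $f(x,y)$. An eavesdropper necessarily learns this value, and usually learns more. Feigenbaum, Jaggard and Schapira [8] measure the excess by the *privacy approximation ratio* (PAR): the number of input pairs consistent with the value, divided by the number consistent with the transcript.

The inputs consistent with a transcript always form a combinatorial rectangle. The most favorable functions for privacy are therefore those in which the preimage of each value is itself a rectangle, or *tile*. Comi, DasGupta, Schapira and Srinivasan [5] proved that if all tiles are contiguous, under some ordering of each party's inputs, then an average-case PAR of $4$ is achievable for uniform inputs. Their protocol asks only range queries. This leads to the question studied here:

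> *How much of this guarantee survives when the tiles remain rectangles but are no longer contiguous, and how much can be gained by allowing arbitrary questions?*

Lower bounds in this setting face a particular difficulty. Arguments based on rank or fooling sets apply to every partition of the inputs into monochromatic rectangles. Here the tiles themselves form such a partition, and its ratio is $1$. A proof must therefore use the tree structure of a protocol.

### 1.1. Motivation from Pricing

Contiguity is often natural for only one of the parties. Suppose that Alice holds a quantity, and Bob holds a tariff that divides the possible quantities into brackets, each with its own rate. They wish to publish the bracket containing Alice's quantity, together with its rate. Each output corresponds to an interval of quantities and a set of tariffs, but there need not be an ordering of the tariffs that makes all these sets intervals. Our main result determines the cost of losing the second ordering.

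## 2. Summary of Our Contributions

All protocols are deterministic and always correct, and all averages are over uniform inputs. Our lower bounds hold for *every* such protocol. In particular, they hold for the dissection protocols of [5] with respect to any permutations of the inputs.

**Average-case PAR when one party's inputs are ordered.** Call a function *$\delta$-striped* if each tile is one interval of rows times a union of at most $\delta$ intervals of columns. We show that the largest average-case PAR of a $\delta$-striped function is $\Theta(\min\{\delta,k\})$ (Theorem 1). Thus the cost grows linearly with the number of intervals, although each tile is a single rectangle, until that number reaches the input length. Beyond that point a bisection-type protocol is optimal for the class up to a constant factor. The hard function is explicit: it compares two numbers under an order that only Bob knows.

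**The leading constant.** For $\delta=o(k)$ our lower bound is $(2-o(1))\delta$, against the upper bound $4\delta$ of [5]. For $\delta=1$, which is the case of the tiling functions of [5], this raises their lower bound of $9/8$ to $2-o(1)$. (Enlarging the pinwheel in their example to fill the matrix gives about $11/9$.) We do not determine the exact constant between $2$ and $4$.

**Average-case PAR when neither party's inputs are ordered.** If the tiles are arbitrary rectangles, a ratio of $2^k$ is achieved by letting Alice reveal her input. We show that, for infinitely many $k$, a ratio of $2^{k-k^{1/2+o(1)}}$ is necessary for some function with only $k^{1/2+o(1)}$ output bits. The exponent $1/2$ in the output length cannot be lowered (Theorem 2).

**Worst-case PAR.** We give a function with five contiguous tiles whose worst-case PAR is at least $2^{k-1}$ (Proposition 1). This improves the bound $2^{k/2}-1$ of [5] and is optimal up to a factor of two.

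## 3. Summary of Prior Related Works

### 3.1. Privacy-preserving Computation

Kushilevitz [13] characterized the two-party functions that can be computed with perfect privacy. The pinwheel is the classical example of a tiling that cannot. The PAR framework is from [8], which analyzes, among other protocols, the bisection auction of Grigorieva *et al.* [11]. Our $O(k)$ upper bound adapts that auction. Ada *et al.* [1] proved trade-offs between PAR and communication for Vickrey auctions. In the present paper the amount of communication is unrestricted. The closest earlier work is [5], whose Theorem 1 and Proposition 1 give the upper bounds $4$ and $4\delta$.

### 3.2. Binary Space Partitions

The upper bounds of [5] rest on a theorem of d'Amore and Franciosa [6]: disjoint axis-parallel rectangles have a binary space partition that cuts each into at most four pieces. Berman, DasGupta and Muthukrishnan [4] gave better bounds on the total number of pieces. Dumitrescu, Mitchell and Sharir [7] used cyclic configurations to prove lower bounds of $2n-o(n)$ for auto-partitions of $n$ segments and $7n/3-o(n)$ for $n$ rectangles. The one-digit case of our construction is a configuration of this general kind. Those bounds concern straight cuts and count all objects equally, whereas a protocol may divide the rows or columns arbitrarily and PAR weights tiles by area.

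### 3.3. Partitions versus Protocols

Aho, Ullman and Yannakakis [2] showed that a partition into $r$ rectangles yields a protocol with $O(\log^2 r)$ bits. Anshu *et al.* [3] showed that this is nearly tight even for randomized protocols. Theorem 2 combines their separation with a sampling argument.

Finding small hard submatrices is known as hardness condensation [10, 15]. The goal there is an input length within a constant factor of the communication cost, while Theorem 2 needs a factor of $1+o(1)$. Sampling followed by a union bound over protocols is also used by Gaspers, He and Mackenzie [9]. Theorem 1 uses none of these results.

## 4. The Model and Basic Definitions

### 4.1. The Two-party Approximate Privacy Model

We view $f$ as a matrix whose rows are Alice's inputs and whose columns are Bob's. A *rectangle* is any product $X\times Y$ of a set of rows and a set of columns. Logarithms are to base $2$, and $[\ell]=\{0,\dots,\ell-1\}$.

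**Definition 1 (protocol).** A protocol for $f$ is a binary tree in which every node $v$ carries a nonempty rectangle $X_v\times Y_v$, and the root carries the whole matrix. At a node of Alice, the two children partition $X_v$ and keep $Y_v$. At a node of Bob, they partition $Y_v$ and keep $X_v$. The function $f$ is constant on each leaf.

A protocol can be *restricted* to a rectangle by intersecting every node with it, deleting the empty nodes, and contracting nodes with one child. The leaves of the restriction correspond to the original leaves that meet the rectangle. A restriction to an empty rectangle has no leaves.

**Definition 2 (PAR [8]).** Let $R^I(x,y)$ be the full preimage of the value $f(x,y)$, and let $R^P(x,y)$ be the leaf of the protocol $P$ that contains $(x,y)$. The worst-case PAR $\alpha_{\rm worst}(P)$ is the maximum of $|R^I(x,y)|/|R^P(x,y)|$. The average-case PAR $\alpha(P)$ is its mean over uniform $(x,y)$. The corresponding PAR of $f$ is the minimum over all protocols for $f$.

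### 4.2. Rectangular and Striped Functions

**Definition 3 (rectangular and striped functions).** A function is *rectangular* if the preimage of each value is a rectangle. The nonempty preimages are its *tiles*. A rectangular function with ordered rows and columns is *$\delta$-striped* if each tile is the product of an interval of rows and a union of at most $\delta$ intervals of columns.

The $1$-striped functions are the tiling functions of [5] in which distinct tiles have distinct values. Every $\delta$-striped function is a $\delta$-tiling function in the sense of [5].

Let $t_P(T)$ be the number of leaves of $P$ inside the tile $T$. For $k$-bit inputs, let $\operatorname{area}(T)=|T|/2^{2k}$. The cells of a leaf inside $T$ together contribute $\operatorname{area}(T)$ to $\alpha(P)$. Hence, as observed in [5],

$$\alpha(P)=\sum_T \operatorname{area}(T)\,t_P(T). \tag{1}$$

A node *splits* $T$ if both of its children meet $T$. These nodes are the branching nodes of the subtree spanned by the leaves in $T$, so

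$$t_P(T)\ \ge\ \text{the number of nodes that split }T. \tag{2}$$

## 5. Two-party Protocols for Striped Functions

**Theorem 1.**

**(a)** *Every $\delta$-striped function on $\{0,1\}^k\times\{0,1\}^k$, $k\ge1$, has a protocol $P$ with $\alpha(P)\le\min\{4\delta,2k\}$.*

**(b)** *There are absolute constants $C$ and $k_0$ with the following property. For all integers $k\ge k_0$ and $1\le\delta\le k$, there is a $\delta$-striped function on $\{0,1\}^k\times\{0,1\}^k$ for which every protocol $P$ has*
$$\alpha(P)\ \ge\ \frac{2\delta}{1+C(\delta/k)^{1/3}}.$$

A $k$-striped function is $\delta$-striped for all $\delta\ge k$. The largest average-case PAR of a $\delta$-striped function is therefore $\Theta(\min\{\delta,k\})$ for all $\delta\ge1$.

### 5.1. The Upper Bound

*Proof of Theorem 1(a).* Proposition 1 of [5] states that if every monochromatic region is a union of at most $\delta$ disjoint contiguous rectangles, then some protocol has $\alpha(P)\le4\delta$. It remains to achieve $2k$.

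The parties maintain a dyadic interval $J$ containing Alice's row, starting with the set of all rows. Bob announces whether his column is constant on $J$. If it is, he announces the value and the protocol stops. Otherwise Alice announces which half of $J$ contains her row, and they repeat.

Suppose that the input $(x,y)$ lies in the tile $I\times Y$. Since $x\in J$, Bob's column is constant on $J$ exactly when $J\subseteq I$. Within this tile, the transcript therefore depends only on the maximal dyadic subinterval of $I$ that contains $x$. An interval has at most $2k$ maximal dyadic subintervals, and (1) gives the bound. ∎

### 5.2. Comparison under a Private Order

Fix positive integers $m_1,\dots,m_L$ and put $\ell_i=2^{m_i}$. For $1\le j\le L+1$, let
$$U_j=[\ell_j]\times\dots\times[\ell_L],\qquad \Sigma_j=\{+1,-1\}^{\{j,\dots,L\}}.$$
Both $U_{L+1}$ and $\Sigma_{L+1}$ consist of the empty sequence alone.

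A sign vector $h\in\Sigma_j$ defines a linear order on $U_j$. We write $x<_h p$ if $x\neq p$ and $h_i(x_i-p_i)<0$ at the first index $i$ where $x$ and $p$ differ. This is the lexicographic order with the direction of some digits reversed.

In the function $g_j$, Alice holds $x\in U_j$ and Bob holds $(h,p)\in\Sigma_j\times U_j$. Its value is
$$g_j\big(x,(h,p)\big)=\begin{cases}(\mathsf{row},\,x)&\text{if }x\ge_h p,\\ (\mathsf{bar},\,p_j,\dots,p_i,\,h_i)&\text{if }x<_h p\text{ and they first differ at index }i.\end{cases}$$

This function is rectangular, with two kinds of tiles.

- The *row tile* $H_x$ lies in the single row $x$.
- The *bar* $V(a_j,\dots,a_i;\sigma)$ has *level* $i$. Its rows are the $x$ that begin with $a_j,\dots,a_{i-1}$ and satisfy $\sigma(x_i-a_i)<0$. Its columns are the $(h,p)$ such that $p$ begins with $a_j,\dots,a_i$ and $h_i=\sigma$.

The rows of a bar form an interval in the ordinary lexicographic order. Bars with no rows are ignored. We abbreviate the level-$j$ bars $V(a;\pm1)$ to $V_a^{\pm}$; see Fig. 1.

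$$\begin{array}{c|cccc|cccc}
 &(+,3)&(+,2)&(+,1)&(+,0)&(-,3)&(-,2)&(-,1)&(-,0)\\\hline
0&V_3^+&V_2^+&V_1^+&H_0&H_0&H_0&H_0&H_0\\
1&V_3^+&V_2^+&H_1&H_1&H_1&H_1&H_1&V_0^-\\
2&V_3^+&H_2&H_2&H_2&H_2&H_2&V_1^-&V_0^-\\
3&H_3&H_3&H_3&H_3&H_3&V_2^-&V_1^-&V_0^-
\end{array}$$

*Figure 1: The tiles of $g_1$ for $L=1$ and $\ell_1=4$.*

The idea of the lower bound is as follows. If the leading sign is public, the parties can scan the leading digit in the appropriate direction. If it stays hidden, we show that tiles are cut on the order of $m_j$ times. If it is revealed, the problem on the remaining digits must be solved twice, once for each sign. The cost thus nearly doubles with each digit.

### 5.3. Doubling the Cost with Each Digit

Fix weights $u_1,\dots,u_L\in(0,1]$. Throughout this subsection, $Q$ is a protocol for $g_j$ on a rectangle $X\times(S\times U_j)$, where $X\subseteq U_j$ and $S\subseteq\Sigma_j$. Define
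$$\operatorname{cost}(Q)=\frac1{|U_j|}\sum_{x}t_Q(H_x)+\sum_{i=j}^{L}\frac{u_i}{\ell_j\cdots\ell_i}\sum_{V\text{ of level }i}t_Q(V).$$

Suppose that $j\le L$. For $a\in[\ell_j]$, *block* $a$ is the set of rows with $x_j=a$. Let $C_a^\sigma$ be the set of columns $(h,p)\in S\times U_j$ with $p_j=a$ and $h_j=\sigma$. Two properties follow directly from the definition of $g_j$.

**(P1)** If $x$ is in block $a$ and $a'\ne a$, then the cells $\{x\}\times C_{a'}^\sigma$ lie in $V_{a'}^\sigma$ when $\sigma(a-a')<0$, and in $H_x$ when $\sigma(a-a')>0$.

**(P2)** On the product of block $a$ with $C_a^\sigma$, the function $g_j$ is a copy of $g_{j+1}$ with sign set $S_\sigma=\{h':(\sigma,h')\in S\}$. Each tile of $g_j$ that meets this product has all its rows in block $a$. Its coefficient in the cost is $1/\ell_j$ times that of the corresponding tile of $g_{j+1}$.

Call a row $x\in X$ of block $a$ *mixed* if some leaf of $Q$ meets both $\{x\}\times C_a^+$ and $\{x\}\times C_a^-$.

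**Lemma 1 (mixed rows are expensive).** *If $j\le L$ and exactly $b\,|U_j|$ rows are mixed, then*
$$b\,m_j\le 2+\operatorname{cost}(Q)/u_j.$$

*Proof.* Write $\ell=\ell_j$ and $m=m_j$. Fix $z\in U_{j+1}$, and let $B$ be the set of $a$ for which the row $x^a=(a,z)$ is mixed. For each $a\in B$, choose a leaf $\Lambda_a$ witnessing this. By (P2), all rows of $\Lambda_a$ lie in block $a$, so these leaves are distinct.

For a node $v$, let $B_v$ be the set of $a\in B$ such that $\Lambda_a$ is in the subtree of $v$. If $a\in B_v$, then $x^a\in X_v$, and $Y_v$ meets both $C_a^+$ and $C_a^-$. Call $v$ a *fork* if its two children $v_0,v_1$ have $B_{v_0}\neq\emptyset$ and $B_{v_1}\neq\emptyset$. We claim that each fork $v$ splits at least $|B_v|-2$ of the tiles $H_{x^a},V_a^+,V_a^-$ with $a\in B$.

**Case 1: $v$ is a node of Alice.** Choose consecutive elements $a'<a''$ of $B_v$ that belong to different children. The rows $x^{a'}$ and $x^{a''}$ then go to different children, and both children have column set $Y_v$. If $a\in B_v$ and $a>a''$, then by (P1) the bar $V_a^+$ meets both of these rows in a column of $Y_v$, so it is split. If $a\in B_v$ and $a<a'$, the same holds for $V_a^-$. This gives $|B_v|-2$ split tiles.

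**Case 2: $v$ is a node of Bob.** Both children have row set $X_v$. Take $a\in B_v$ such that neither $B_{v_0}$ nor $B_{v_1}$ equals $\{a\}$. This excludes at most two values of $a$. For each child $v_e$, choose $a'\in B_{v_e}\setminus\{a\}$ and choose $\sigma$ with $\sigma(a-a')>0$. That child contains the row $x^a$ and a column of $C_{a'}^\sigma$, so by (P1) it meets $H_{x^a}$. Hence $v$ splits $H_{x^a}$. This proves the claim.

Suppose that $B\ne\emptyset$, and let $d_a$ be the number of forks above $\Lambda_a$. The forks and the chosen leaves form a full binary tree, so there are $|B|-1$ forks and $\sum_{a\in B}2^{-d_a}=1$. By convexity,
$$\sum_{v\text{ a fork}}|B_v|=\sum_{a\in B}d_a\ge|B|\log|B|.$$
The claim and (2) now give
$$\sum_{a\in[\ell]}\Big(t_Q(H_{(a,z)})+t_Q(V_a^+)+t_Q(V_a^-)\Big)\ \ge\ |B|\log|B|-2|B|\ \ge\ |B|\,m-2\ell. \tag{3}$$
The last step holds because $t\log(4\ell/t)$ is increasing on $(0,\ell]$ and equals $2\ell$ at $t=\ell$. The inequality between the two ends of (3) is trivial when $B=\emptyset$.

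Divide (3) by $\ell$ and average over $z\in U_{j+1}$. The right side becomes $bm-2$. Since $u_j\le1$, the left side becomes at most $\operatorname{cost}(Q)/u_j$. ∎

Define $F_{L+1}=1$ and $\beta_{L+1}=0$. For $j\le L$, define
$$\frac1{F_j}=\frac1{2F_{j+1}}+\frac1{u_jm_j},\qquad \beta_j=\beta_{j+1}+\frac2{m_j}. \tag{4}$$

**Lemma 2 (doubling).** *Let $1\le j\le L+1$, $\rho=|X|/|U_j|$ and $\eta=|S|/|\Sigma_j|$. Then*
$$\operatorname{cost}(Q)\ge F_j\,\eta\,(\rho-\beta_j).$$

*Proof.* We use downward induction on $j$. For $j=L+1$, the rectangle is either empty or a single cell, and its cost is $\eta\rho$.

Let $j\le L$ and let $b$ be as in Lemma 1. Let $X_a$ be the set of rows of $X$ in block $a$ that are not mixed, and let $Q_a^\sigma$ be the restriction of $Q$ to $X_a\times C_a^\sigma$.

No leaf of $Q$ meets two of these $2\ell_j$ rectangles. For different values of $a$, this follows from (P2). For the same $a$, a leaf meeting both $X_a\times C_a^+$ and $X_a\times C_a^-$ would, being a rectangle, make a row of $X_a$ mixed.

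By (P2), each $Q_a^\sigma$ is a protocol for $g_{j+1}$ of the form covered by the induction hypothesis. The densities of $S_+$ and $S_-$ in $\Sigma_{j+1}$ sum to $2\eta$. The mean of $|X_a|/|U_{j+1}|$ over $a$ is $\rho-b$. Therefore
$$\operatorname{cost}(Q)\ \ge\ \frac1{\ell_j}\sum_{a,\sigma}\operatorname{cost}(Q_a^\sigma)\ \ge\ 2F_{j+1}\,\eta\,(\rho-b-\beta_{j+1}).$$
Substituting the bound on $b$ from Lemma 1 and using $\eta\le1$, we obtain
$$\Big(1+\frac{2F_{j+1}}{u_jm_j}\Big)\operatorname{cost}(Q)\ \ge\ 2F_{j+1}\,\eta\,(\rho-\beta_j).$$
By (4), this is the required inequality. ∎

Unrolling (4) gives
$$\frac1{F_1}=2^{-L}+\sum_{i=1}^L\frac{2^{1-i}}{u_im_i}. \tag{5}$$
The factor $2^{1-i}$ allows the later digits to be short and their bars to have little weight. This is why the lower bound reaches $\Omega(k)$ with no logarithmic loss.

### 5.4. From Weights to Areas

*Proof of Theorem 1(b).* We embed a restriction of $g_1$ in a $\delta$-striped matrix whose tile areas realize the weights in the cost.

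**Parameters.** Put
$$L=\lceil\log(2\delta)\rceil,\qquad \tau=(\delta/k)^{1/3},\qquad \varepsilon=\tau/10.$$
For $1\le i\le L$, put
$$w_i=\frac1{i(i+1)},\qquad m_i=\Big\lfloor\frac{w_ik}4\Big\rfloor,\qquad u_i=\frac{\varepsilon^2w_i^2}5,\qquad W_i=\Big\lfloor\frac{\varepsilon w_i2^k}{4\ell_i}\Big\rfloor.$$
Then $\sum_iw_i<1$ and $|U_1|\le2^{k/4}$. Since $1\le\delta\le k$, we also have $L\le\log k+2$, $w_i\ge(\log k+3)^{-2}$ and $\varepsilon\ge k^{-1/3}/10$. Consequently, for all $k$ above an absolute constant,
$$m_i\ge\frac{w_ik}5,\quad \varepsilon w_i\ell_i\ge2,\quad W_i\ge\frac{\varepsilon w_i2^k}{5\ell_i},\quad \beta_1\le\varepsilon,\quad 2\delta|U_1|\le\varepsilon2^k. \tag{6}$$

Let $S\subseteq\Sigma_1$ be the union of $\delta$ distinct pairs $\{h,-h\}$. For each $i$ and $\sigma$, exactly $\delta$ vectors $h\in S$ have $h_i=\sigma$.

**The core.** Start with $g_1$ on $U_1\times(S\times U_1)$. Order the rows lexicographically, and replace each by $2^k/|U_1|$ consecutive copies.

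The columns form $2\delta$ groups $\{h\}\times U_1$. Arrange the groups in $\delta$ adjacent pairs. In each pair, list the first group in decreasing order and the second in increasing order, each under its own order $<_h$, as in Fig. 1.

In group $h$, the row tile $H_x$ occupies the columns with $p\le_hx$. It therefore occupies one interval in each pair of groups, and at most $\delta$ intervals in all. A bar of level $i$ and sign $\sigma$ occupies one interval in each of the $\delta$ groups with $h_i=\sigma$.

**Giving area to the bars.** If $\delta=1$, then $L=1$ and each bar has a single column. Insert $W_1$ copies of this column next to it. We regard such a bar as having one *part*.

If $\delta\ge2$, divide each bar into two tiles, its *parts*. Part 1 takes the first of its $\delta$ column intervals, and part 2 takes the others. For each level $i$, digit $a\in[\ell_i]$, sign $\sigma$ and $e\in\{1,2\}$, append a band of $W_i$ new columns. For every prefix $(a_1,\dots,a_{i-1})$, the cells of this band in the rows of $V(a_1,\dots,a_{i-1},a;\sigma)$ are added to part $e$ of that bar. Different prefixes use disjoint rows, so there is no conflict. Each remaining cell of the band becomes a tile by itself. Every part is now a rectangle with at most $\max\{2,\delta\}=\delta$ column intervals.

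In both cases we have added at most $\sum_i4\ell_iW_i\le\varepsilon2^k$ columns, and each part of a level-$i$ bar has at least $W_i$ columns.

**Giving area to the row tiles.** Choose a core column $(h,p)$ in which $p$ is the least element under $<_h$. Every cell of this column lies in a row tile. Insert copies of it next to it until the matrix has $2^k$ columns. By (6), at least $(1-2\varepsilon)2^k$ copies are inserted.

Repeating a column in place creates no new intervals. Giving each tile its own value thus defines a $\delta$-striped function $f$ on $k$-bit inputs, with
$$\operatorname{area}(H_x)\ge\frac{1-2\varepsilon}{|U_1|}. \tag{7}$$

**Discarding short bars.** Let $X$ be the set of $x\in U_1$ such that
$$\varepsilon w_i\ell_i\le x_i\le\ell_i-1-\varepsilon w_i\ell_i\qquad\text{for all }i.$$
By (6), this excludes $2\lceil\varepsilon w_i\ell_i\rceil\le3\varepsilon w_i\ell_i$ values of digit $i$. Hence $\rho=|X|/|U_1|\ge1-3\varepsilon$.

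The values of $x_i$ in the rows of a level-$i$ bar form an initial or a final segment of $[\ell_i]$. If the bar has a row in $X$, this segment has length at least $\varepsilon w_i\ell_i$. Each part of such a bar therefore has area at least
$$\frac{\varepsilon w_i}{\ell_1\cdots\ell_{i-1}}\cdot\frac{W_i}{2^k}\ \ge\ \frac{u_i}{\ell_1\cdots\ell_i}. \tag{8}$$

**The lower bound.** Let $P$ be any protocol for $f$. Restrict it to one copy of each row of $X$ and one copy of each core column. The result is a protocol $Q$ for $g_1$ on $X\times(S\times U_1)$.

We have $t_Q(H_x)\le t_P(H_x)$. For a bar $V$, the number $t_Q(V)$ is at most the sum of $t_P$ over the parts of $V$, and it is zero if $V$ has no row in $X$. By (1), (7) and (8), and then by Lemma 2 and (6),
$$\alpha(P)\ \ge\ (1-2\varepsilon)\operatorname{cost}(Q)\ \ge\ (1-2\varepsilon)(1-4\varepsilon)\cdot2\delta\cdot\frac{F_1}{2^L}.$$

Let $C_0=25\sum_{i\ge1}2^{1-i}i^3(i+1)^3$, which is finite. We have $u_im_i\ge\varepsilon^2w_i^3k/25$ and $2^L<4\delta$, so (5) gives
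$$\frac{2^L}{F_1}\le1+\frac{4C_0\delta}{\varepsilon^2k}=1+400C_0\tau.$$
Since $\varepsilon\le1/10$, we also have $(1-2\varepsilon)(1-4\varepsilon)\ge1-6\varepsilon\ge1/(1+15\varepsilon)$. Using $\tau\le1$, we conclude that
$$\alpha(P)\ \ge\ \frac{2\delta}{(1+1.5\tau)(1+400C_0\tau)}\ \ge\ \frac{2\delta}{1+C\tau},\qquad C=2+1000C_0.\qquad ∎$$

## 6. Extensions of the Basic Setup

Every rectangular function on $k$-bit inputs has a protocol with
$$\alpha(P)\le\alpha_{\rm worst}(P)\le2^k. \tag{9}$$
Alice announces her input and Bob announces the value, so a tile $A\times B$ is cut into $|A|$ equal leaves. We describe two settings in which this bound is nearly tight.

### 6.1. Tiles with No Order

We use the following result.

**Fact 1** ([3, Theorem 3]). *There is a sequence of total Boolean two-party functions $G$, each with a partition into $r$ monochromatic rectangles, such that $r\to\infty$ and the public-coin randomized communication complexity of $G$ with error $1/3$ is at least $(\log r)^{2-o(1)}$.*

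**Theorem 2.**

**(a)** *Every rectangular function with $r$ tiles has a protocol with $\alpha(P)\le2^{O(\log^2r)}$.*

**(b)** *For infinitely many $k$, there is a rectangular function on $\{0,1\}^k\times\{0,1\}^k$ with at most $2^{k^{1/2+o(1)}}$ tiles for which every protocol has $\alpha(P)\ge2^{k-k^{1/2+o(1)}}$.*

*Proof.* **(a)** We use the protocol of [2], which maintains a list of candidate tiles. Distinct tiles cannot share both a row and a column. So the correct tile shares rows with at most half of the other candidates, or shares columns with at most half of them. Hence Alice can name a candidate of the first kind that contains her row, or Bob can name one of the second kind that contains his column. The candidates that share no row (respectively, no column) with the named one are discarded. This takes $O(\log r)$ rounds of $O(\log r)$ bits. By (1), $\alpha(P)$ is at most the number of leaves.

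**(b)** Take $G$ from Fact 1, with nonempty rectangles $A_1\times B_1,\dots,A_r\times B_r$ and randomized complexity $q$. Put $k=\lfloor(q-1)/4\rfloor$ and $n=2^k$. Then $\log r\le k^{1/2+o(1)}$, and we may assume that $n\ge2r$.

By Yao's minimax principle, there is a distribution $\lambda$ on input pairs under which every deterministic protocol of depth less than $q$ disagrees with $G$ with probability more than $1/3$. A protocol with $s$ leaves can be simulated in depth at most $2\log_{3/2}s\le4\log s$ [14, Lemma 2.8]. So every protocol with at most $n$ leaves agrees with $G$ with probability less than $2/3$ under $\lambda$.

A *scheme* is a full binary tree whose internal nodes are labeled Alice or Bob and whose leaves are labeled by the given rectangles. As in the correspondence of Karchmer and Wigderson [12], we assign rectangles to its internal nodes from the bottom up. If the children have $A\times B$ and $A'\times B'$, a node of Alice gets $(A\cup A')\times(B\cap B')$ and a node of Bob gets $(A\cap A')\times(B\cup B')$.

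If the input lies in the rectangle of a node, the owner of the node can choose, from its own input alone, a child whose rectangle contains the input. A scheme thus yields a protocol that agrees with $G$ on the root rectangle. If the scheme has at most $n$ leaves, that rectangle has $\lambda$-measure less than $2/3$.

Let $s=\lfloor n/(4\log(16r))\rfloor$. There are at most $(8r)^t$ schemes with $t$ leaves, and so at most $(16r)^s\le2^{n/4}$ schemes with at most $s$ leaves. Draw $n/2$ independent pairs $(x_i,y_i)$ from $\lambda$. Since $2^{n/4}(2/3)^{n/2}<1$, we can fix the pairs so that none of these schemes has all of them in its root rectangle.

Extend the $x_i$ to a list of length $n$ that contains at least $\lfloor n/(2r)\rfloor\ge n/(4r)$ entries from each $A_t$, allowing repetitions. Extend the $y_i$ in the same way using the sets $B_t$. Let $f(i,j)$ be the index of the rectangle containing $(x_i,y_j)$. This is a rectangular function on $k$-bit inputs with $r$ tiles, each of area at least $1/(16r^2)$.

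A protocol $P$ for $f$ defines a scheme with the same tree. By induction from the leaves, if a node of $P$ contains $(i,j)$, then the rectangle assigned to it in the scheme contains $(x_i,y_j)$. The root rectangle therefore contains all the sampled pairs, so $P$ has more than $s$ leaves. By (1),
$$\alpha(P)\ \ge\ \frac{s+1}{16r^2}\ \ge\ \frac{2^k}{64\,r^2\log(16r)}\ \ge\ 2^{k-k^{1/2+o(1)}}.\qquad ∎$$

### 6.2. Worst-case PAR for Contiguous Tiles

**Proposition 1.** *For every $k\ge2$, there is a $1$-striped function on $\{0,1\}^k\times\{0,1\}^k$ with five tiles for which every protocol has $\alpha_{\rm worst}(P)\ge2^{k-1}$.*

*Proof.* Let $n=2^k$ and $c=n/2$. We use a pinwheel whose center is the single cell $(c,c)$. The other four tiles are
$$\begin{aligned}T_1&=[0,c]\times[0,c-1], & T_2&=[0,c-1]\times[c,n-1],\\ T_3&=[c,n-1]\times[c+1,n-1], & T_4&=[c+1,n-1]\times[0,c].\end{aligned}$$

Follow the path of the input $(c,c)$. At the root there are rows on both sides of $c$ and columns on both sides of $c$. At the leaf there are none. Let $X\times Y$ be the first node on the path at which one of these four sides is missing. Only one of $X$ and $Y$ has just changed, so the other still has elements on both sides of $c$.

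**Case 1: $X$ has no row less than $c$, or no row greater than $c$.** Then $T_1$, respectively $T_3$, meets $X\times Y$ in a nonempty subset of row $c$. Some leaf is therefore contained in one row of a tile that has at least $n/2$ rows.

**Case 2: $Y$ has no column less than $c$, or no column greater than $c$.** Then $T_4$, respectively $T_2$, meets $X\times Y$ in a nonempty subset of column $c$. Some leaf is therefore contained in one column of a tile that has at least $n/2$ columns.

In both cases the ratio at that leaf is at least $n/2$. ∎

By (9), this bound is optimal up to a factor of two.
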